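# Chordal Support Augmentation Is NP-Hard to Approximate Within a Factor Exponential in the Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Support augmentation asks for the fewest new cells that make all maximal-clique margins of a contingency table positive. Ferudun solved it exactly on clique paths and proved it NP-complete on one chordal graph of treewidth two. We show that even approximate solutions are exponentially hard to obtain. For every $w\ge3$ and every ratio below $\binom{w-1}{\lfloor (w-1)/2\rfloor}$, there is a fixed chordal graph of treewidth $w$ on which that ratio is NP-hard to achieve. The alphabets are part of the input, but there are no weights or structural zeros. Conversely, every fixed chordal graph of treewidth $w$ admits a polynomial-time algorithm with ratio $3(w+1)2^w$. Hence, if $\mathrm P\ne\mathrm{NP}$, the worst approximation threshold among fixed chordal graphs of treewidth $w$ is $2^{w+O(\log w)}$.

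## 1 Approximate repairs and main results

We follow the notation of [1]. A chordal graph $G$ has variable set $V$, and its $q$ maximal cliques form the family $\mathcal C$. Its treewidth $w$ is one less than its largest clique size. Each variable $v$ has a finite nonempty alphabet $\mathcal I_v$. Put $\mathcal I_D=\prod_{v\in D}\mathcal I_v$, and call the elements of $\mathcal I=\mathcal I_V$ *rows*. A row *covers* each of its restrictions.

For a nonempty support $S\subseteq\mathcal I$, the *missing configurations* of $C\in\mathcal C$ are the elements of $M_C=\mathcal I_C\setminus\pi_C(S)$. Their total number is $B$. A *repair* is a subset of $\mathcal I\setminus S$ covering all of them, and $\tau_G(S)\le B$ is the least size of a repair. Equivalently, $\tau_G(S)$ counts the new cells needed for the graphical model to have a strictly positive maximum likelihood estimate [1, Proposition 2].

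Any list of rows covering the missing configurations becomes a repair once repetitions and rows of $S$ are discarded, so we work freely with lists. The input lists $S$ and the tables $\mathcal I_C$ explicitly, and $n$ denotes its length. Write

$$W_w=\binom{w-1}{\lfloor (w-1)/2\rfloor}\sim\frac{2^w}{\sqrt{2\pi w}}.$$

**Theorem 1.**

1. *Let $w\ge3$ and $1\le\rho<W_w$. There is a chordal graph $G$ of treewidth $w$, depending only on $w$ and $\rho$, for which the following is NP-hard: given alphabets, a support $S$ and an integer $N$, distinguish*
$$\tau_G(S)\le N\qquad\text{from}\qquad\tau_G(S)>\rho N.$$

2. *On a chordal graph $G$ of treewidth $w$, a deterministic algorithm finds a repair of size at most*
$$3(w+1)2^w\,\tau_G(S).$$
*Its running time is polynomial for every fixed $G$. If only $w$ is fixed and $G$ is part of the input, its running time is $n^{O(\log\log n)}$.*

For $w=3,4,5,6,7$, the values of $W_w$ are $2,3,6,10,20$. Define the *threshold* of a fixed graph as the infimum of the approximation ratios attainable on it in polynomial time. Let $\rho^*(w)$ be the supremum of the thresholds of chordal graphs of treewidth $w$. If $\mathrm P\ne\mathrm{NP}$ and $w\ge3$, then

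$$W_w\le\rho^*(w)\le3(w+1)2^w. \tag{1}$$

The two sides differ by a factor $O(w^{3/2})$. Under the same assumption, no single constant ratio is attainable on all chordal graphs, even if the algorithm and the exponent of its running time may depend on the graph.

Sections 2 and 3 construct the partitions used in the reduction. Section 4 proves the lower bound, and Section 5 gives the algorithm.

### Relation to earlier work

Ferudun [1] introduced the problem and solved it on clique paths through Dilworth's theorem. His reduction from Latin square completion separates $N$ from $N+1$, so it establishes hardness of exact optimization. We reuse its device of private variables to realize prescribed missing configurations by a support.

A row covers at most $q$ missing configurations, so greedy set cover has ratio $1+\ln q$ [2]. This guarantee is unbounded at fixed treewidth, whereas the ratio in Theorem 1(2) is independent of $q$. Set cover hardness [3] does not transfer directly, because a repair may use every row of the Cartesian product. The same feature separates repairs from the covers of Kara and Olteanu [4], whose rows must belong to a join result. Seroussi and Bshouty [5] proved NP-completeness for binary covering arrays on hypergraphs. There the hypergraph grows and its width is unrestricted.

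Several ingredients below are adaptations of known arguments. Lemma 3 is a version of the theorem of Guruswami and Lee [6] on nearly balanced rainbow-colorable hypergraphs. We need the edges to form a bounded number of perfect matchings, so we include a proof. It follows the list-decoding scheme of Austrin, Bhangale and Potukuchi [7], with a coupling in the style of Marton [8] in place of their extremal bounds. The successive removal of tiles in Lemma 4 adapts a step from Polymath's proof of the density Hales–Jewett theorem [9]. Lemma 5 uses the exponential-weight method for covering with large requirements; see Young [10].

## 2 Balanced partitions from label cover

The *density* of a subset is its relative size. We repeatedly use the fact that a $[0,1]$-valued random variable with mean at least $2\alpha$ is at least $\alpha$ with probability at least $\alpha$.

Let $k\ge2$, and let $\Sigma$ be a finite set. For vectors $x_0,\dots,x_k\in\mathbb Z_k^\Sigma$, put

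$$\operatorname{bad}(x_0,\dots,x_k)=\bigl\{\sigma\in\Sigma:\{x_0(\sigma),\dots,x_k(\sigma)\}\ne\mathbb Z_k\bigr\}.$$

Adding a common vector to all the $x_l$ does not change this set.

**Lemma 2.** *For $k\ge2$ and $0<\alpha\le1$, there is a number $\lambda(k,\alpha)\ge1$, independent of $\Sigma$, with the following property. If $F_0,\dots,F_k\subseteq\mathbb Z_k^\Sigma$ have density at least $\alpha$, then some $x_l\in F_l$ satisfy $|\operatorname{bad}(x_0,\dots,x_k)|\le\lambda(k,\alpha)$.*

*Proof.* Call a distribution on $\mathbb Z_k$ *flat* if every value has probability at least $1/(k+1)$. Flat distributions $p_0,\dots,p_k$ can be coupled so that all $k$ values always occur. To do this, assign the symbols of $\mathbb Z_k\cup\{*\}$ to the $k+1$ indices by a uniform bijection. If index $l$ receives $*$, replace that symbol by $a$ with probability $(k+1)p_l(a)-1$. These probabilities are nonnegative and sum to one, and the resulting marginal is $p_l$.

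The closure of the set of nonflat distributions excludes the uniform distribution. By compactness, every nonflat distribution has entropy at most $\ln k-\theta$, for some $\theta=\theta(k)>0$.

Generate $x_0,\dots,x_k$ one coordinate at a time. For each $x_l$, use the conditional law of a uniform element of $F_l$, given the coordinates of $x_l$ already generated. If all $k+1$ laws are flat, couple them as above. Otherwise sample them independently.

Each $x_l$ is then uniform on $F_l$, so its entropy is at least $|\Sigma|\ln k-\ln(1/\alpha)$. By the chain rule, the expected number of steps at which its law is nonflat is at most $\ln(1/\alpha)/\theta$. A bad coordinate requires at least one nonflat law. The expected number of bad coordinates is therefore at most $(k+1)\ln(1/\alpha)/\theta$. $\square$

We use the following consequence of the PCP theorem [11] and parallel repetition [12], in the regular form obtained from 3SAT-5 [3, Section 2].

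**Label cover theorem.** *For every $\gamma>0$ there are finite sets $\Sigma,\Gamma$, integers $a,b$, and a polynomial-time reduction from 3SAT with the following output. It produces a bipartite multigraph on $L\sqcup R$, with left degree $a$ and right degree $b$, and a map $\Sigma\to\Gamma$ on each edge. A labeling of $L$ by $\Sigma$ and of $R$ by $\Gamma$ satisfies an edge if its map sends the left label to the right label. For a satisfiable formula, some labeling satisfies all edges. For an unsatisfiable formula, every labeling satisfies at most a fraction $\gamma$ of them.*

Replace each left vertex by $a$ copies, each right vertex by $b$ copies, and each edge by all edges between the corresponding copies. Completeness is preserved. Soundness is also preserved, as one sees by giving each original vertex the label of a random copy. The new graph is $ab$-regular, so it splits into $ab$ perfect matchings in polynomial time.

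We keep the names $L,R$ for the new sides. Write the matchings as bijections $\psi_e:R\to L$, for $e\in[ab]$, and let $\varphi_{e,z}$ be the map on the edge of matching $e$ at $z\in R$.

**Lemma 3 (Balanced partitions).** *Fix $k\ge2$ and $0<\varepsilon\le1$, and put $f=k(k+1)$. There are $\delta(k,\varepsilon)\in(0,1]$ and a polynomial-time reduction that maps a 3SAT formula to a set $\Omega$ and a list of partitions of $\Omega$ into blocks of size $f$. The length of the list depends only on $k$ and $\varepsilon$, and the following hold.*

*(a) If the formula is satisfiable, some coloring $\Omega\to\mathbb Z_k$ uses every color at least $k-1$ times on every block.*

*(b) If it is unsatisfiable and $F\subseteq\Omega$ has density at least $\varepsilon$, then a uniform block of a uniform listed partition lies in $F$ with probability at least $\delta(k,\varepsilon)$.*

*Proof.* Set

$$\lambda=f\,\lambda(k,\varepsilon/2),\qquad\beta=(\varepsilon/4)^k,\qquad\gamma=\frac{\beta}{2k^2\lambda^2},$$

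and take the label cover instance with soundness $\gamma$. Fix a set $U$ whose size is a multiple of $f$ and is at least $4f(k+1)/\varepsilon$. Put

$$\Omega=L\times\mathbb Z_k^\Sigma\times U.$$

Consider arrays of vectors $x_{i,l}\in\mathbb Z_k^\Sigma$, with $i\in[k]$ and $0\le l\le k$. Such an array is *admissible* for maps $\varphi_1,\dots,\varphi_k:\Sigma\to\Gamma$ if the $k$ sets

$$\varphi_i\bigl(\operatorname{bad}(x_{i,0},\dots,x_{i,k})\bigr)$$

are pairwise disjoint. Admissible arrays always exist, since constant vectors can make every bad set empty. A *rule* selects an admissible array for every $k$-tuple of maps.

We list one partition for each choice of

- indices $e_1,\dots,e_k\in[ab]$,
- a bijection $u:[|U|/f]\times[k]\times\{0,\dots,k\}\to U$, and
- a rule.

The number of choices depends only on $k$ and $\varepsilon$. The blocks are indexed by $z\in R$, $g\in[|U|/f]$ and $s\in\mathbb Z_k^\Sigma$. Block $(z,g,s)$ is

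$$\bigl\{(\psi_{e_i}(z),\ x_{i,l}+s,\ u(g,i,l)):i\in[k],\ 0\le l\le k\bigr\}, \tag{2}$$

where $(x_{i,l})$ is the array that the rule selects for $(\varphi_{e_1,z},\dots,\varphi_{e_k,z})$. These blocks partition $\Omega$. Indeed, the last entry of a point determines $g,i,l$, its first entry then determines $z$, and its middle entry then determines $s$.

For (a), take a labeling that satisfies all edges, with left labels $\sigma_j$. Color $(j,x,u)$ by $x(\sigma_j)$. In (2), the $k$ left labels all project to the label of $z$. By admissibility, at most one of them belongs to its bad set. Each of the other indices $i$ contributes every color.

For (b), call $(j,u)\in L\times U$ *heavy* if the slice $\{x:(j,x,u)\in F\}$ has density at least $\varepsilon/2$. At least a fraction $\varepsilon/2$ of the pairs are heavy. Call $j$ heavy if it lies in at least $\varepsilon|U|/4$ heavy pairs. At least a fraction $\varepsilon/4$ of $L$ is heavy.

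For each heavy $j$, choose $f$ disjoint $(k+1)$-tuples of distinct elements $u$ with $(j,u)$ heavy. Apply Lemma 2 to the slices of each tuple, and fix the resulting vectors. Let $\Sigma_j$ be the union of their $f$ bad sets, so that $|\Sigma_j|\le\lambda$. For the other vertices, put $\Sigma_j=\varnothing$.

Choose $z,e_1,\dots,e_k$ uniformly and independently, and put $j_i=\psi_{e_i}(z)$. Each $j_i$ is uniform on $L$. Given $z$, these vertices are independent and identically distributed. By Jensen's inequality, they are all heavy with probability at least $\beta$.

For $i\ne i'$, let $p$ be the probability that $\varphi_{e_i,z}(\Sigma_{j_i})$ meets $\varphi_{e_{i'},z}(\Sigma_{j_{i'}})$. Label each left vertex by a uniform element of its set $\Sigma_j$. Label each right vertex by choosing a uniform incident edge and projecting a fresh uniform element of the set at its left end. Use arbitrary labels when a set is empty. This labeling satisfies an expected fraction at least $p/\lambda^2$ of the edges, so $p\le\gamma\lambda^2$.

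Consequently, with probability at least $\beta/2$, all the $j_i$ are heavy and their projected sets are pairwise disjoint. Fix such an outcome. For $i=1,\dots,k$, select one of the $f$ tuples of $j_i$ that is disjoint from the earlier selections. This is possible because those selections use fewer than $f$ elements of $U$.

The vectors attached to the selected tuples form an admissible array. Some bijection $u$ and some rule therefore place block $(z,1,0)$ inside $F$. The number of choices for the bijection, the rule, $g$ and $s$ depends only on $k$ and $\varepsilon$. Dividing $\beta/2$ by this number gives $\delta(k,\varepsilon)$. $\square$

## 3 Tiling the complement of a sparse set

Lemma 3(b) guarantees only a small fraction of blocks inside a dense set. We need disjoint product sets that fill almost all of the complement of a sparse set.

Suppose that each of $\Omega_1,\dots,\Omega_m$ has a list of partitions into blocks of size $f$. Put

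$$\Omega=\Omega_1\times\dots\times\Omega_m,\qquad Q=\Omega^t.$$

We use the following terms.

- A *product partition* of $\Omega$ arises by choosing one listed partition of each $\Omega_c$. Its parts are *boxes*, each with $f^m$ points.
- A *grid* is a choice of a product partition for each of the $t$ factors of $Q$. It divides $Q$ into *cubes*, each a product of $t$ boxes.
- A *tile* of a cube is obtained by fixing a point in all but one of these $t$ boxes.
- A *line of direction $c$* in a tile is obtained by varying only the $\Omega_c$-coordinate of the remaining box.

Thus a tile has $f^m$ points, and for each $c$ it splits into $f^{m-1}$ lines of direction $c$.

**Lemma 4 (Tiling).** *Fix $k\ge2$, $m\ge1$ and $0<\eta<1/3$, and put $f=k(k+1)$. From a 3SAT formula one can construct such a system in polynomial time, with $t$ and the number of grids depending only on $k,m,\eta$, so that the following hold.*

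*(a) If the formula is satisfiable, some $Y\subseteq Q$ with $|Y|\le|Q|/k$ has at least $k-1$ points on every line of every tile of every grid.*

*(b) If it is unsatisfiable and $O\subseteq Q$ has density at most $\eta$, then some grid has pairwise disjoint tiles that avoid $O$ and contain at least $(1-3\eta)|Q|$ points in total.*

*Proof.* Define

$$\alpha_0=\eta,\qquad\varepsilon_c=\alpha_{c-1}/2,\qquad\alpha_c=\varepsilon_c\,\delta(k,\varepsilon_c)\quad(1\le c\le m),$$

and put $t=\lceil1/(\eta\alpha_m)\rceil$. Obtain $\Omega_c$ from Lemma 3 with parameter $\varepsilon_c$, using the same formula for every $c$.

For (a), color each point of $Q$ by the sum in $\mathbb Z_k$ of the colors of its $mt$ coordinates. Let $Y$ be a smallest color class. Along a line only one coordinate changes, and it runs through a block. Every color therefore occurs at least $k-1$ times on the line.

For (b), we first show that a set $F\subseteq\Omega$ of density at least $\eta$ contains a uniform box of a uniform product partition with probability at least $\alpha_m$. Choose independent random blocks $K_c$, as in Lemma 3(b), and independent uniform points $y_c\in\Omega_c$. Let $\mathcal E_c$ be the event

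$$K_1\times\dots\times K_c\times\{y_{c+1}\}\times\dots\times\{y_m\}\subseteq F.$$

We have $\Pr(\mathcal E_0)\ge\alpha_0$. Suppose that $\Pr(\mathcal E_{c-1})\ge\alpha_{c-1}$, and condition on $K_1,\dots,K_{c-1},y_{c+1},\dots,y_m$. With probability at least $\varepsilon_c$, the values of $y_c$ for which $\mathcal E_{c-1}$ holds form a set of density at least $\varepsilon_c$. In that case $K_c$ lies in this set with probability at least $\delta(k,\varepsilon_c)$. Hence $\Pr(\mathcal E_c)\ge\alpha_c$, and the claim follows by induction.

Now start with $F_0=Q\setminus O$, and choose the grid one factor at a time. At step $s$, fixing points in all factors except the $s$-th cuts $F_{s-1}$ into slices, each a subset of $\Omega$.

If $F_{s-1}$ has density at least $2\eta$, then at least a fraction $\eta$ of these slices have density at least $\eta$. By the claim and averaging, there is one product partition whose boxes contained in slices account for at least $\eta\alpha_m|Q|$ points. Assign this partition to factor $s$, and remove those boxes from their slices to obtain $F_s$. If $F_{s-1}$ has density less than $2\eta$, assign any partition and remove nothing.

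The set $F_t$ has density less than $2\eta$. Otherwise every step would have removed at least $\eta\alpha_m|Q|$ points, leaving nothing. The removed sets are pairwise disjoint, avoid $O$, and are tiles of the chosen grid. Together they contain at least $(1-3\eta)|Q|$ points. $\square$

## 4 Hardness on a fixed graph of treewidth $w$

In the reduction, each tile creates $m$ kinds of missing configurations. A row encoding a point of the tile can cover one of each kind. A row that encodes no point of the tile can cover only one altogether. The graph has a branch for every possible packing of tiles in a cube.

*Proof of Theorem 1(1).* Put $r=w-1$ and $m=W_w$. Let $E_1,\dots,E_m$ be the subsets of $[r]$ of size $\lfloor r/2\rfloor$. Choose $\eta\in(0,1/3)$ and then $k\ge2$ so that

$$m(1-3\eta)\frac{k-1}{k+1}>\rho,\qquad\frac{m\,r^m}{k}\le\eta. \tag{3}$$

Apply Lemma 4 to a 3SAT formula. Put $N=|Q|/k$, which is an integer because $k$ divides $f$.

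Regroup the coordinates of $y\in Q$ as $(y_1,\dots,y_m)$, with $y_c\in\Omega_c^t$, and call $y_c$ its *$c$-component*. Every tile is a Cartesian product of its sets of $c$-components. For $v\in[r]$, define

$$h_v(y)=(y_c)_{c:\,v\notin E_c}.$$

The set $E_c\setminus E_{c'}$ is nonempty exactly when $c'\ne c$. Therefore

$$(h_v(y))_{v\in E_c}\ \text{ records precisely the components } y_{c'} \text{ with } c'\ne c. \tag{4}$$

Order the elements of each block. This identifies every cube with $[f]^{mt}$ in a way that respects tiles. A *pattern* is a nonempty family of pairwise disjoint tiles in $[f]^{mt}$. The number of patterns is independent of the formula.

*The graph.* For every $v\in[r]$, grid $i$, pattern $J$ and $c\in[m]$, introduce the following variables.

| Variable | Alphabet |
|---|---|
| $H_v$ | $\prod_{c:\,v\notin E_c}\Omega_c^t$ |
| $Z_i$ | the cubes of grid $i$ |
| $X_{i,J}$ | the tiles in $J$ |
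| $A_{i,J,c}$ | $\{0,1,\dots,k-1\}$ |

Let $G$ have the maximal cliques

$$\{H_1,\dots,H_r,Z_i,X_{i,J}\}\quad\text{and}\quad C_{i,J,c}=\{H_v:v\in E_c\}\cup\{Z_i,X_{i,J},A_{i,J,c}\}.$$

Eliminating all $A$-variables, then all $X$-variables, then all $Z$-variables, and finally the $H$-variables is a perfect elimination ordering. The clique sizes are $r+2$ and $\lfloor r/2\rfloor+3\le r+2$. Thus $G$ is chordal and has treewidth $w$. It does not depend on the formula.

*The support.* A *demand* on $C_{i,J,c}$ is a configuration

$$\bigl((h_v(y))_{v\in E_c},\ z,\ x,\ a\bigr), \tag{5}$$

where $z$ is a cube of grid $i$, $x\in J$, the point $y$ lies in tile $x$ of $z$, and $1\le a\le k-1$. Fix $i,J,c,z,x$. By (4), two points of the tile give the same first entry in (5) exactly when they lie on the same line of direction $c$. There are therefore $(k-1)f^{m-1}$ demands with these five parameters.

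Let $S$ be the set of all rows that cover no demand. It contains every row whose $A$-variables are all zero. Any maximal-clique configuration that is not a demand extends to a row of $S$, by setting the unspecified $A$-variables to zero. The missing configurations are thus exactly the demands. There are constantly many variables, each with an alphabet of polynomial size, so $S$ and the clique tables can be listed in polynomial time.

*Satisfiable formulas.* Take $Y$ from Lemma 4(a), and build one row for each $y\in Y$. Set $H_v=h_v(y)$, and let $Z_i$ be the cube of grid $i$ containing $y$. If a tile of $J$ in that cube contains $y$, let $X_{i,J}$ be that tile.

Now fix $(i,J,c)$. Consider the lines of direction $c$ in the tiles of $J$, over all cubes of grid $i$. On each such line, choose $k-1$ points of $Y$ and give their rows the values $1,\dots,k-1$ of $A_{i,J,c}$. These lines are pairwise disjoint, so the assignments do not conflict. Fill all remaining entries arbitrarily. Every demand is covered, and hence $\tau_G(S)\le|Y|\le N$.

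*Unsatisfiable formulas.* Let $T$ be a repair. We show that $|T|>\rho N$. Since $\rho<m$, we may assume that $|T|\le mN$.

The $H$-values of an arbitrary row need not come from one point of $Q$. Say that a row *displays* $y\in Q$ if, for every $c$, the component $y_c$ occurs as the $c$-entry of one of its $H$-values. A row displays at most $r^m$ points. By (3), the set $O$ of points displayed by rows of $T$ has density at most $\eta$.

Lemma 4(b) gives a grid $i$ and at least $(1-3\eta)|Q|/f^m$ disjoint tiles avoiding $O$. For each cube $z$ containing some of these tiles, let $J(z)$ be the pattern they form. Select all demands (5) with this grid $i$, such a cube $z$, and pattern $J=J(z)$. Their number is at least

$$\frac{(1-3\eta)|Q|}{f^m}\,m(k-1)f^{m-1}=m(1-3\eta)\frac{k-1}{k+1}\,N>\rho N. \tag{6}$$

Suppose that one row of $T$ covers two distinct selected demands. Its value of $Z_i$ shows that they have the same cube $z$, and hence the same pattern $J(z)$. Its value of $X_{i,J(z)}$ then shows that they have the same tile. A row has only one restriction to each clique, so their directions $c$ and $c'$ differ.

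Let $y$ and $y'$ be points of this tile that give the two demands. By (4), the first demand places every component of $y$ except $y_c$ among the row's $H$-values. The second places $y'_c$ among them. The row therefore displays the point obtained from $y$ by replacing $y_c$ with $y'_c$. This point lies in the tile, because the tile is a Cartesian product. But the tile avoids $O$, a contradiction.

Each row of $T$ thus covers at most one selected demand, and (6) gives $|T|>\rho N$. $\square$

The factor $W_w$ is exact for the instances just constructed. Fix $c$, and merge the variables $H_v$ with $v\in E_c$ into one. The cliques $C_{i,J,c}$ become the root-to-leaf paths of a rooted tree of variables. Their missing configurations can be covered optimally by a recursion on this tree. Different values of a variable need different rows, so their costs add. Once the value is fixed, different child subtrees can share rows, so only the largest child cost counts. The union of the resulting $m$ covers has size at most $W_w\,\tau_G(S)$.

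## 5 An approximation algorithm on any chordal graph

The algorithm solves small conditional problems exactly. It then builds one list with enough rows to host each of their solutions, and uses a bounded number of copies of that list to keep the solutions from interfering.

Write $\tau=\tau_G(S)$, and assume $B>0$. Order $V$ so that the earlier neighbors of every variable form a clique. Greedy coloring in this order gives a proper coloring with at most $w+1$ colors.

A *prefix* of $u\in M_C$ is its restriction to an initial segment of $C$, possibly empty or all of $C$. Put

$$\Delta=(w+2)q,\qquad\Lambda=\lceil4\ln\Delta\rceil.$$

Prefixes have at most $\Delta$ different domains, so a row covers at most $\Delta$ prefixes.

For a prefix $p$, let $\tau(p)$ be the least number of rows covering all missing configurations that have prefix $p$. Call $p$ *small* if $\tau(p)\le\Lambda$, and *large* otherwise. Lengthening a prefix cannot increase $\tau(p)$. A missing configuration $u$ has $\tau(u)=1$, since no maximal clique contains another.

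We can recognize a small prefix, and find an optimal cover for it, as follows. If some variable takes more than $\Lambda$ values in the configurations with prefix $p$, then $p$ is large. Otherwise restrict each alphabet to the values that occur, keeping one arbitrary value if none occurs. For each $N\le\Lambda$, run dynamic programming on a clique tree. A state at $C$ is an ordered list of $N$ configurations on $C$ that includes all those required there. Adjacent states must agree on their separator, position by position. Compatible states define $N$ full rows, and every cover by $N$ rows over the restricted alphabets arises in this way. There are at most $\Lambda^{(w+1)\Lambda}$ states per clique, so all prefixes can be processed in time

$$\Lambda^{O((w+1)\Lambda)}\,n^{O(1)}. \tag{7}$$

If the empty prefix is small, this procedure solves the whole problem. Assume from now on that it is large.

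Every missing configuration has a longest large prefix $p$, followed in its clique by a variable $v$. Let $M(p,v)$ consist of the missing configurations with this pair $(p,v)$. These are exactly the configurations having a small prefix $p'$ obtained by appending a value of $v$ to $p$. Different such prefixes need different rows. The optimum for $M(p,v)$ is therefore

$$\tau(p,v)=\sum_{p'}\tau(p')\le\tau(p),$$

and we have already computed a cover of this size. For each large $p$, define

$$b(p)=\max\Bigl\{\Lambda,\ \max_v\tau(p,v)\Bigr\},$$

where $\tau(p,v)=0$ if $M(p,v)$ is empty. Since $b(p)\le\tau(p)$, every repair has at least $b(p)$ rows covering $p$. Summing over the large prefixes gives

$$\sum_p b(p)\le\Delta\tau. \tag{8}$$

**Lemma 5.** *Given the numbers $b(p)$, one can compute in polynomial time a list of at most $3\tau$ rows in which every large prefix $p$ is covered at least $b(p)$ times.*

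*Proof.* If the current list covers $p$ exactly $\mu(p)$ times, give $p$ the weight

$$b(p)\left(1-\frac{\Lambda}{2b(p)}\right)^{\mu(p)}.$$

Start with the empty list, and repeatedly append a row that decreases the total weight as much as possible. The decrease is a sum of functions on cliques, so dynamic programming on a clique tree finds such a row in polynomial time.

A uniform row of an optimal repair covers $p$ with probability at least $b(p)/\tau$. In expectation it removes at least a fraction $\Lambda/(2\tau)$ of the total weight, and the greedy row does at least as well. By (8), the total weight after $2\tau$ steps is at most $\Delta\tau e^{-\Lambda}$.

Call $p$ *deficient* if $\mu(p)<b(p)$. Since $1-\theta\ge4^{-\theta}$ for $0\le\theta\le1/2$, a deficient prefix has weight at least $b(p)2^{-\Lambda}$. After $2\tau$ steps we therefore have

$$\sum_{p\text{ deficient}}b(p)\le\Delta\tau(2/e)^\Lambda\le\tau,$$

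because $4\ln(e/2)>1$. Append $b(p)$ arbitrary rows covering each deficient $p$, with repetitions allowed. This gives the required list.

As $\tau$ is unknown, perform this completion after every number of greedy steps up to $2B$, and keep the shortest result. All weights are rational numbers of polynomial bit length. $\square$

*Proof of Theorem 1(2).* Consider a pair $(p,v)$ with $M(p,v)\ne\varnothing$, and let $D$ be the domain of $p$. Its *class* is $(K,\kappa)$, where $K$ is the set of colors on $D$ and $\kappa\notin K$ is the color of $v$. There are at most $(w+1)2^w$ classes.

Let $V(D,v)$ be the union of the sets $C\setminus D$, over the maximal cliques $C$ having $D\cup\{v\}$ as an initial segment. Every configuration in $M(p,v)$ has its domain inside $D\cup V(D,v)$.

If $x\in V(D,v)$, then $D\cup\{v\}$ lies in the clique formed by $x$ and its earlier neighbors. All variables of that clique have different colors. Within a fixed class $(K,\kappa)$, this has two consequences:

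1. No variable of $V(D,v)$ has a color in $K$.
2. A variable $x\in V(D,v)$ determines $D$ and $v$. Distinct pairs $(D,v)$ thus have disjoint sets $V(D,v)$.

Take one copy of the list from Lemma 5 for each class. For every pair $(p,v)$ in that class, select $\tau(p,v)\le b(p)$ rows of the copy that cover $p$. Overwrite their entries on $V(D,v)$ with those of the optimal cover of $M(p,v)$.

By the first consequence, entries with colors in $K$ never change, so the selected rows still cover $p$. No entry is overwritten twice. Indeed, different pairs $(D,v)$ use disjoint variables, while different prefixes on the same domain $D$ use different rows. The modified copy therefore covers $M(p,v)$ for every pair in its class.

Together the copies cover all missing configurations, using at most $3(w+1)2^w\tau$ rows. The running time is bounded by (7). For fixed $G$, the number $\Lambda$ is constant. For fixed $w$, we have $\Lambda=O(\log n)$, and (7) is $n^{O(\log\log n)}$. $\square$

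## 6 Scope and remaining questions

The graphs in Section 4 are very large constants. Some such growth is necessary: by the greedy set cover bound, hardness within $\rho$ requires at least $e^{\rho-1}$ maximal cliques, unless $\mathrm P=\mathrm{NP}$. Letting the graph vary at fixed treewidth cannot produce NP-hardness beyond $3(w+1)2^w$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

We have not closed the factor $O(w^{3/2})$ in (1). The reduction also begins at treewidth three, so it does not determine the threshold of the six-variable graph in [1]. Finally, we do not know whether the ratio in Theorem 1(2) can be achieved in polynomial time when the treewidth is fixed but the graph is part of the input.
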